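# The Regret of the Expected Improvement Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a finite set of Gaussian arms, the expected improvement (EI) algorithm almost surely takes only $O(\log n)$ of its first $n$ samples from suboptimal arms. We show that the expected number is polynomial, and we determine it. With unit noise, distinct means and smallest gap $\Delta$ to the best arm, the expected regret of EI is asymptotic to
$$\sqrt{2/\pi}\;\Delta e^{-\Delta^2/2}\sqrt{n\log n}\;e^{-\Delta\sqrt{\log n}}.$$
The worst instance is hardly worse than a fixed one. The worst-case regret is asymptotic to $\sqrt{2n/\pi}\,\log n$ for two arms, and has exact order $\sqrt{kn\log\log k/\log k}\,\log n$ for $3\le k\le\sqrt n$ arms. Squaring the improvement before taking its expectation attains the Lai–Robbins bound and removes the factor $\log n$ from the worst case. No other power does both.

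## 1 Introduction

Expected improvement [7] is a standard sampling rule in Bayesian optimization, and it has a reputation for being greedy. On a finite set of arms, Ryzhov [14] made this precise: with probability one, suboptimal arms receive $O(\log n)$ of the first $n$ samples. That is too few to identify the best arm efficiently. Qin, Klabjan and Russo [12] therefore introduced top-two expected improvement (TTEI), which follows EI with probability $\beta$ and otherwise measures a challenger.

Their main theorem goes beyond almost sure convergence. For every $\beta\in(0,1)$, the sampling proportions of TTEI settle in finite *expected* time. The excluded endpoint $\beta=1$ is EI itself, and this raises a question. Is the greed of EI reliable? If the $O(\log n)$ bound held in expectation, the behavior that makes EI poor at identification would make it very good at collecting reward.

We show that it does not hold in expectation. With probability $n^{-1/2-o(1)}$, one unlucky observation makes EI ignore the best arm for $n$ periods. The expected convergence time is therefore infinite, and the expected regret is $n^{1/2-o(1)}$ on every instance with a unique best arm. The exponent $1/2$ is also the minimax exponent, and this makes the worst case delicate. EI misses the minimax rate by exactly one factor of $\log n$.

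A one-line change repairs both defects: maximize the expected *squared* improvement. This change concerns regret. It still explores logarithmically, so it does not replace TTEI for best-arm identification.

**Further related literature.** Bull [4] analyzes EI without noise. With noise, most guarantees concern modified rules that inflate the posterior variance, charge for evaluations, or shift the target [6, 18, 20]. The best regret bound we know for unmodified noisy EI is due to Wang, Wang, Ng and Petra [19]. It is $n^{3/4}$ up to logarithms, for an objective drawn from a squared exponential prior on a compact domain. We know of no earlier determination of the expected regret of EI, even for two arms. Tong et al. [17] study ReMax, a different rule that balances improvements between arms. They prove a gap-dependent $O(\sqrt{n\log n})$ bound, and Lai–Robbins optimality of its two-draw version for distinct means. Recovery of an underestimated best arm is central to their analysis, as it is to ours.

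Upper confidence bound rules with too small a bonus are known to suffer polynomial regret [3, 15]. Together with [14], this suggests the exponent $1/2$, but not the sharp results below. Powers of the improvement were proposed as a heuristic by Schonlau, Welch and Jones [16]. The squared rule turns out to be close to IMED [5], whose asymptotic optimality is known. Our proofs borrow the regret decomposition used for the indices of Lai [8] and Audibert and Bubeck [2] (see [11]). They also use the mixture likelihood ratios of Robbins and Siegmund [13] and Lai and Siegmund [10].

### 1.1 Main Contributions

**Theoretical:** We find the regret of unmodified EI up to a factor $1+o(1)$ on fixed instances with distinct means (Theorem 1) and in the two-armed worst case (Theorem 2). Theorem 3 gives the worst case up to universal constants, jointly in the horizon and the number of arms. Theorem 4 shows that the exponent $1/2$ persists under every nondegenerate Gaussian prior.

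**Algorithmic:** We determine the effect of raising the improvement to a power $g$. In the table, $\kappa=k\log(1+\log k)/\log k$.

| Power | Fixed instance | Worst case, $n\ge k^2$ |
|---|---|---|
| $g=1$ (EI) | $n^{1/2-o(1)}$ | $\Theta(\sqrt{\kappa n}\,\log n)$ |
| $1<g<2$ | $n^{1-g/2-o(1)}$ | $\Theta(\sqrt{kn\log k})$ |
| $g\ge2$ | $g/2$ times the Lai–Robbins bound | $\Theta(\sqrt{kn\log k})$ |

## 2 Problem Formulation

There are $k\ge2$ arms. Measuring arm $i$ returns an independent $N(\mu_i,1)$ reward; any other known common variance reduces to this by scaling. The means are fixed and unknown. For the analysis we label the arms so that $\mu_1\ge\dots\ge\mu_k$, and we write $\Delta_i=\mu_1-\mu_i$ and $\Delta=\Delta_2$. Let $I_t$ be the arm measured in period $t$, and let $T_{t,i}$ count the measurements of arm $i$ before period $t$.

**Prior and Posterior Distributions.** Each arm is measured once in periods $1,\dots,k$. Except in Section 6 we use the improper flat prior, as do the proofs and experiments of [12]. For $t>k$, the coordinates of the posterior $\Pi_t$ are then independent with laws $N(\mu_{t,i},1/T_{t,i})$, where $\mu_{t,i}$ is the sample mean. The *incumbent* $I_t^*$ is an arm attaining $\mu_t^*=\max_i\mu_{t,i}$.

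**Two notions of regret.** We study
$$R_n=\mathbb E\sum_{t=1}^n\Delta_{I_t}\qquad\text{and}\qquad R^*_{n,k}=\sup_{\mu\in[0,1]^k}R_n .$$
Lai and Robbins [9] showed that a rule with subpolynomial regret on all instances satisfies
$$\liminf_{n\to\infty} \frac{R_n}{\log n}\ge\sum_{i:\Delta_i>0}\frac2{\Delta_i}.$$
The smallest achievable order of $R^*_{n,k}$ is $\sqrt{kn}$ [2, 11]. We use these two facts only as benchmarks.

## 3 Sampling Rules

**Expected Improvement and Its Powers.** For $g>0$ and a standard normal $Z$, let $f_g(x)=\mathbb E[((x+Z)^+)^g]$. The rule $\mathrm{EI}_g$ measures an arm maximizing
$$v_{t,i}=\mathbb E_{\theta\sim\Pi_t}\big[((\theta_i-\mu_t^*)^+)^g\big]=T_{t,i}^{-g/2}f_g(-z_{t,i}),\qquad z_{t,i}=\sqrt{T_{t,i}}\,(\mu_t^*-\mu_{t,i}).$$
Ties may be broken in any way. Standard EI is $g=1$, with $f_1(x)=x\Phi(x)+\phi(x)$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. The squared rule uses $f_2(x)=(1+x^2)\Phi(x)+x\phi(x)$.

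**An Equivalent Confidence Bound.** For $y\ge1$, define $\zeta(y)\ge0$ by
$$f_g(-\zeta(y))=f_g(0)\,y^{-g/2},$$
and put $\zeta(y)=0$ for $y<1$. This function is nondecreasing and grows like $\sqrt{g\log y}$. Set
$$b(\ell,m)=\zeta(\ell/m)/\sqrt m .$$

Define the *level* $L_t$ by $\max_i v_{t,i}=f_g(0)L_t^{-g/2}$. We have $v_{t,i}\le f_g(0)T_{t,i}^{-g/2}$ for every arm, with equality for the incumbent. Hence
$$T_{t,I_t}\le L_t\le T_{t,I_t^*}<t. \tag{1}$$
Solving $v_{t,j}\le f_g(0)L_t^{-g/2}$ for $z_{t,j}$ gives
$$\mu_{t,j}+b(L_t,T_{t,j})\le\mu_t^*\quad\text{for all }j,\qquad\text{with equality for }j=I_t. \tag{2}$$

Thus $\mathrm{EI}_g$ is an upper confidence bound rule that chooses its own horizon $L_t$. The level is random and need not increase with $t$, and much of the work lies in controlling it.

Equivalently, $\mathrm{EI}_g$ minimizes an index of the form $\log T_{t,i}+z_{t,i}^2/g+O(\log(2+z_{t,i}))$. The Gaussian IMED index is $\log T_{t,i}+z_{t,i}^2/2$. Standard EI therefore weighs the evidence against an arm twice as heavily as IMED does.

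## 4 Regret on a Fixed Instance

Let $\gamma_g=f_g(0)/\Gamma(g+1)$, so that $\gamma_1=1/\sqrt{2\pi}$, and define
$$p(\ell,x)=\gamma_g\Big(\frac{g\log\ell}{\ell}\Big)^{g/2}\exp\Big(-x\sqrt{g\log\ell}-\frac{x^2}{2}\Big).$$
Informally, (2) says that arm 1 is ignored for $\ell$ periods if its first reward falls $\zeta(\ell)$ below $\mu_2$. This has probability about $p(\ell,\Delta)$. The first theorem shows that for $g<2$ and distinct means, this single observation accounts for all of the regret to first order.

**Theorem 1 (Fixed instance).** *Apply $\mathrm{EI}_g$ to an instance with $\Delta>0$.*

1. *Let $0<g<2$, and let $s$ be the number of arms with gap $\Delta$. Then*
$$1-o(1)\le \frac{R_n}{\frac{2\Delta}{2-g}\,n\,p(n,\Delta)}\le s+o(1).$$
*In particular, for standard EI and distinct means,*
$$R_n\sim\sqrt{2/\pi}\;\Delta e^{-\Delta^2/2}\sqrt{n\log n}\;e^{-\Delta\sqrt{\log n}}.$$
2. *Let $g\ge2$. Then $R_n\sim\sum_{i\ge2}(g/\Delta_i)\log n$.*

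So $\mathrm{EI}_g$ attains the Lai–Robbins bound if and only if $g=2$.

### 4.1 The Convergence Time of TTEI

Assume the means are distinct. Let $T^\epsilon_\beta$ be the first time after which all sample means and sampling proportions of TTEI stay within $\epsilon$ of their limits. The limiting proportion of arm 1 is $\beta$. Theorem 1 of [12] states that $\mathbb E[T_\beta^\epsilon]<\infty$ for $\beta\in(0,1)$. The restriction $\beta<1$ is necessary.

**Corollary 1.** *Fix $\epsilon\in(0,1)$. Then $\mathbb E[T_1^\epsilon]=\infty$, and $\mathbb E[T^\epsilon_\beta]\ge(1-\beta)^{-1/2+o(1)}$ as $\beta\uparrow1$. Both statements hold even if only the proportion of arm 1 is required to be accurate.*

## 5 Worst-Case Regret

### 5.1 Two Arms

When the gap is small, the best arm can be abandoned after many different numbers of observations. The total probability of abandonment is then nearly proportional to $1/\Delta$, which cancels the cost $\Delta$ of each mistake. As a result, the regret depends only logarithmically on the gap over a very wide range.

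**Theorem 2 (Two arms).** *Apply standard EI with $k=2$. If $\Delta=\Delta(n)$ satisfies $n\Delta^2\to\infty$ and $\Delta\le(\log n)^{-2}$, then*
$$R_n\sim\sqrt{2n/\pi}\;\log(n\Delta^2).$$
*Moreover, $R^*_{n,2}\sim\sqrt{2n/\pi}\,\log n$.*

### 5.2 Many Arms

Recall that $\kappa=k\log(1+\log k)/\log k$, and note that $1\le\kappa\le k$.

**Theorem 3 (Many arms).** *For each $g\ge1$ there are constants $c,C>0$, depending only on $g$, such that the following hold for all $k\ge2$ and $n\ge k^2$.*

1. *If $g=1$, then $c\sqrt{\kappa n}\,\log n\le R^*_{n,k}\le C\sqrt{\kappa n}\,\log n$.*
2. *If $g>1$, then $c\sqrt{kn\log k}\le R^*_{n,k}\le C\sqrt{kn\log k}$.*

*The upper bounds hold for all $n\ge k$.*

The reason $\kappa$ appears in place of $k$ is a winner's curse. Among $k$ similar arms at level $\ell$, the incumbent is overestimated by about $\sqrt{\log k/\ell}$. Against this inflated target, a typical arm is dropped after about $\ell\log\log k/\log k$ samples. The level therefore reaches $\ell$ after about $\kappa\ell$ periods, and an abandoned best arm is revisited sooner than it otherwise would be.

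## 6 Conclusion and Extensions to Correlated Arms

Standard EI has nearly square-root regret on every instance, however easy, and it is within a logarithm of minimax optimal. Squaring the improvement makes it asymptotically optimal. The squared rule is also minimax optimal in $n$, though it loses a factor $\sqrt{\log k}$.

One might hope that a proper or correlated prior would protect the best arm from a few bad observations. It does not change the exponent.

**Theorem 4 (Correlated priors).** *Measure each arm once, and then apply standard EI with any fixed prior $N(\theta^0,\Sigma)$ with $\Sigma$ positive definite. On every instance with $\Delta>0$, we have $R_n=n^{1/2+o(1)}$.*

We have not determined the subpolynomial factor in Theorem 4, or the leading constant in Theorem 3 for $k\ge3$.

# Appendix

## A Outline

1. Section B fixes notation.
2. Section C estimates boundary crossing probabilities for a Gaussian random walk.
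3. Section D applies these estimates to the dynamics of $\mathrm{EI}_g$.
4. Sections E–H prove Theorems 1–4.

## B Notation

Generate the rewards of each arm in advance, independently across arms. Let $\mu_i+e_{i,m}$ be the average of the first $m$ rewards of arm $i$. For real $\ell,x>0$, define
$$U_i(\ell)=\sup_{m\ge1}\{-e_{i,m}-b(\ell,m)\},\qquad q(\ell,x)=\mathbb P(U_i(\ell)>x),$$
$$K_i(\ell,x)=\sum_{m\ge1}\mathbf 1\{e_{i,m}+b(\ell,m)\ge x\},\qquad W(\ell)=\max_i\sup_{m\ge\ell}|e_{i,m}|.$$
The functions $U_i$ and $W$ are nonincreasing and almost surely nonnegative. By (2),
$$\mu_t^*\ge\mu_j-U_j(L_t)\qquad\text{for all }j\text{ and }t>k. \tag{3}$$

For $\ell\ge1$, let $\tau_\ell=\inf\{t>k:L_t\ge\ell\}$. By (1), an arm measured before $\tau_\ell$ has fewer than $\ell$ previous samples. Hence
$$\max_iT_{\tau_\ell,i}\le\lceil\ell\rceil,\qquad \ell<\tau_\ell\le k\lceil\ell\rceil+1,\qquad T_{\tau_\ell,I^*_{\tau_\ell}}\ge\ell. \tag{4}$$
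Let $N_n=n-T_{n+1,1}$, so that $R_n\ge\Delta\,\mathbb E N_n$. Considering the cases $\tau_\ell>n$ and $\tau_\ell\le n$ gives
$$N_n\ge\min\Big\{n-T_{\tau_\ell,1},\ \sum_{i\ge2}T_{\tau_\ell,i}\Big\}. \tag{5}$$

Except in Section H, the letters $c,C$ denote positive constants that depend only on $g$ and may change from line to line.

## C Preliminaries

### C.1 Properties of $\zeta$

**Lemma 1.** *For all $y>0$,*
$$\zeta(y)^2\le g\log^+y\qquad\text{and}\qquad e^{-\zeta(y)^2/2}\le Cy^{-g/2}(1+\zeta(y))^{g+1}.$$
*As $y\to\infty$,*
$$\phi(\zeta(y))\sim\gamma_g\,\zeta(y)^{g+1}y^{-g/2}\qquad\text{and}\qquad\zeta(y)=\sqrt{g\log y}-o(1).$$
*In particular, for $g=1$ we have $\zeta(y)^2e^{\zeta(y)^2/2}\sim\sqrt y$.*

*Proof.* Write $f_g(-z)=\phi(z)\int_0^\infty w^ge^{-zw-w^2/2}\,dw$. The integral is positive, decreasing in $z$, and asymptotic to $\Gamma(g+1)z^{-g-1}$. Substituting $z=\zeta(y)$ gives the first three claims; the two inequalities are trivial for $y<1$. Taking logarithms gives $\zeta(y)^2=g\log y-O(\log\log y)$, which implies the fourth. ∎

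### C.2 Maximal Inequalities

Let $S_m=-me_{1,m}$, a random walk with standard normal increments.

**Lemma 2.** *For $s>0$ and $z\ge0$,*
$$\mathbb P(\exists m\ge s:\ S_m\ge zm)\le e^{-sz^2/2}, \tag{6}$$
$$\mathbb P(\exists m\in[s,4s]:\ S_m\ge z\sqrt m)\le C(1+z^2)e^{-z^2/2}. \tag{7}$$

*Proof.* For (6), apply Ville's inequality to the martingale $e^{zS_m-z^2m/2}$.

For (7), we may assume $z\ge1$. Cover $[s,4s]$ by $O(z^2)$ intervals of the form $[r,r(1+z^{-2})]$. By Doob's inequality, the walk reaches $z\sqrt r$ by the end of such an interval with probability at most $\exp\big(-z^2/(2+2z^{-2})\big)\le e^{(1-z^2)/2}$. ∎

By (6), $\mathbb P(W(\ell)>y)\le2ke^{-\ell y^2/2}$. Integrating gives $\mathbb EW(\ell)\le C\sqrt{\log k/\ell}$.

For the rest of Section C, write
$$a=\ell x^2,\qquad\Lambda=\log(e+a).$$

**Lemma 3.** *For $\epsilon\in(0,1)$,*
$$\mathbb EK_i(\ell,x)\le x^{-2}\big(1+g\Lambda(1-\epsilon)^{-2}+2\epsilon^{-2}\big).$$
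*In particular, $\mathbb EK_i(\ell,x)\le C\Lambda/x^2$.*

*Proof.* Suppose $mx^2\ge\max\{1,g\Lambda(1-\epsilon)^{-2}\}$. Lemma 1 gives $b(\ell,m)\le\sqrt{g\Lambda/m}\le(1-\epsilon)x$. The $m$th indicator then has mean at most $e^{-m\epsilon^2x^2/2}$, and these bounds sum to at most $2/(\epsilon x)^2$. Bound the remaining indicators by one. ∎

### C.3 Crossing Probabilities

Say that the walk *crosses at $m$* if
$$S_m/\sqrt m>\zeta(\ell/m)+x\sqrt m.$$
Then $q(\ell,x)$ is the probability of at least one crossing. Call $m$ *central* if $\Lambda^{-2}\le x\sqrt m\le1$, and let $q^\circ(\ell,x)$ be the probability of a crossing at a central index.

**Lemma 4.** *We have $q(\ell,x)\le\omega(a)$, where $\omega(a)=Ca^{-g/2}\log^{(g+3)/2}(e+a)$. If $g=1$, then also $q(\ell,x)\le q^\circ(\ell,x)+C/\sqrt a$.*

*Proof.* For $j\in\mathbb Z$, consider the indices with $2^j\le x\sqrt m\le2^{j+1}$. On this block the boundary is at least $\zeta_j+2^j$, where $\zeta_j=\zeta(a/4^{j+1})$. By (7) and Lemma 1, a crossing in the block has probability at most
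$$Ca^{-g/2}\cdot(1+\zeta_j)^{g+3}e^{-2^j\zeta_j}\cdot2^{jg}(1+4^j)e^{-4^j/2}.$$

For $j\ge0$ the middle factor is bounded, so these blocks contribute at most $Ca^{-g/2}$ in total. For $j<0$ the bound is at most $Ca^{-g/2}(\Lambda+|j|)^{(g+3)/2}2^{jg}$. Summing proves the first claim.

Every index that is not central lies in a block with $j\ge0$ or $2^j\le\Lambda^{-2}$. The second claim follows because $\sum_{2^j\le\Lambda^{-2}}(\Lambda+|j|)^22^j\le C$. ∎

When $x$ is fixed, a crossing at the first step dominates.

**Lemma 5.** *As $\ell\to\infty$, both $q(\ell,x)$ and the probability of crossing at $m=1$ are asymptotic to $p(\ell,x)$, uniformly for $x$ in compact subsets of $(0,\infty)$.*

*Proof.* With $\zeta=\zeta(\ell)$, a crossing at $m=1$ has probability
$$\Phi(-\zeta-x)\sim\zeta^{-1}\phi(\zeta)e^{-x\zeta-x^2/2}\sim p(\ell,x),$$
by Lemma 1.

For $2\le m\le\ell^{1/4}$ and large $\ell$, we have $\sqrt m\,\zeta(\ell/m)\ge\sqrt2\,\zeta(\ell^{3/4})\ge1.2\sqrt{g\log\ell}$. By Lemma 1, a crossing at such an $m$ has probability at most
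$$C(m/\ell)^{g/2}(\log\ell)^{(g+1)/2}e^{-1.2x\sqrt{g\log\ell}}e^{-mx^2/2}.$$
These bounds sum to $o(p(\ell,x))$. The remaining indices contribute at most $\sum_{m>\ell^{1/4}}e^{-mx^2/2}=o(p(\ell,x))$. ∎

The next lemma treats small $x$ and is the key to the worst case. Its proof uses a mixture likelihood ratio that is nearly constant along the part of the boundary where crossings occur.

**Lemma 6.** *Let $g=1$ and $a\to\infty$.*

1. *Uniformly in $x$, we have $q(\ell,x)\le(1+o(1))\Lambda/\sqrt{2\pi a}$.*
2. *Uniformly in $x\le2\Lambda^{-2}$, we have $q^\circ(\ell,x)\ge(1-o(1))\Lambda/\sqrt{2\pi a}$.*

*Consequently, $q(\ell,x)\le C\Lambda/\sqrt a$ for all $\ell,x>0$.*

*Proof.* Under $\mathbb P$, the walk $Y_m=S_m-xm$ has drift $-x$. Given $\lambda>0$, let $\mathbb Q$ be the law under which it instead has the random drift $\vartheta=\lambda x/\mathcal E$, where $\mathcal E$ is standard exponential. The density of $\vartheta$ is $\rho(\vartheta)=\lambda x\vartheta^{-2}e^{-\lambda x/\vartheta}$. The likelihood ratio of the first $m$ steps is
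$$M_m=\int_0^\infty\rho(\vartheta)\exp\big((\vartheta+x)Y_m-(\vartheta^2-x^2)m/2\big)\,d\vartheta .$$
This is a $\mathbb P$-martingale with mean one, and it is increasing in $Y_m$.

Put $z=Y_m/\sqrt m$ and $u=x\sqrt m$, so that a crossing means $z>\zeta(a/u^2)$. For $z>0$, completing the square gives
$$M_m=\sqrt{2\pi}\,\frac{\lambda}{z^4}\cdot uz^2e^{z^2/2}\cdot F,\qquad F=e^{u^2/2}\,\mathbb E\Big[\frac{z^2}{(z+Z)^2}\,e^{uz-\lambda u/(z+Z)};\ Z>-z\Big], \tag{8}$$
where the expectation is over the standard normal $Z$ only. On the boundary $z=\zeta(a/u^2)$, Lemma 1 gives
$$z^2\sim\Lambda\qquad\text{and}\qquad uz^2e^{z^2/2}\sim\sqrt a, \tag{9}$$
uniformly over central indices.

*Upper bound.* Fix $\epsilon\in(0,1)$ and take $\lambda=(1-\epsilon)\Lambda$. Consider a central boundary point. For large $a$, the exponent inside the expectation in (8) is nonnegative whenever $|Z|\le\sqrt z$. Thus $F\ge1-o(1)$.

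By (8), (9) and monotonicity, a central crossing forces $M_m\ge(1-\epsilon-o(1))\sqrt{2\pi a}/\Lambda$. Ville's inequality bounds $q^\circ$ by the reciprocal of this quantity. Lemma 4 and $\epsilon\downarrow0$ give part 1. The final claim of the lemma follows, since $q\le1$ covers bounded $a$.

*Lower bound.* Fix $\epsilon\in(0,1)$, take $\lambda=\Lambda$, and let
$$m_1=\Big\lceil\frac{\epsilon^2}{x^2\Lambda}\Big\rceil,\qquad m_2=\Big\lceil\frac{1}{\epsilon^2x^2\Lambda}\Big\rceil.$$
The hypothesis on $x$ gives $m_1\ge\epsilon^2\Lambda^3/4$. For large $a$, every index in $[m_1,m_2]$ is central.

Let $\nu$ be the first crossing after $m_1$. Let $B$ be the event that there is no crossing at $m_1$, that $\nu\le m_2$, and that $Y_\nu-Y_{\nu-1}\le2\sqrt{\log m_2}$.

Under $\mathbb Q$, at a fixed index, $z$ equals $\Lambda u/\mathcal E$ plus a standard normal variable. Hence $z/\sqrt\Lambda$ converges in probability to $\epsilon/\mathcal E$ at $m_1$, and to $1/(\epsilon\mathcal E)$ at $m_2$. Also $\vartheta\to0$ in probability, so with probability tending to one the first $m_2$ increments are all at most $2\sqrt{\log m_2}$. Therefore
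$$\mathbb Q(B)\ge\mathbb Q(\epsilon<\mathcal E<1/\epsilon)-o(1).$$

On $B$, the value of $z$ at time $\nu$ satisfies
$$\zeta(\ell/\nu)<z\le\zeta\big(\ell/(\nu-1)\big)+2\sqrt{(\log m_2)/m_1}.$$
The last term is $o(\Lambda^{-1/2})$ and $\nu\to\infty$, so (9) still holds at time $\nu$.

At that time we also have $u\to0$ and $w:=\Lambda u/z\in[\epsilon/2,2/\epsilon]$, and $uz-w\to0$. With $s=z/(z+Z)$, this gives
$$F=(1+o(1))\,\mathbb E\big[s^2e^{w(1-s)};\ s>0\big]\to1,$$
because the integrand is uniformly bounded and $s\to1$ in probability.

Thus $M_\nu\sim\sqrt{2\pi a}/\Lambda$ uniformly on $B$, and
$$q^\circ(\ell,x)\ge\mathbb P(B)=\mathbb E_{\mathbb Q}[M_\nu^{-1};B]\ge\big(e^{-\epsilon}-e^{-1/\epsilon}-o(1)\big)\frac{\Lambda}{\sqrt{2\pi a}}.$$
Let $\epsilon\downarrow0$. ∎

## D Results Specific to $\mathrm{EI}_g$

### D.1 Measurements of a Suboptimal Arm

**Proposition 1.** *For $0<\eta<\Delta_i$,*
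$$\mathbb ET_{n+1,i}\le1+\mathbb EK_i(n,\eta)+\sum_{m=1}^nq(m,\Delta_i-\eta).$$

*Proof.* Suppose $k<t\le n$, $I_t=i$ and $T_{t,i}=m$. By (1), $m\le L_t\le n$. Then (2) and (3) give
$$\mu_i+e_{i,m}+b(n,m)\ge\mu_t^*\ge\mu_1-U_1(m).$$
So either $e_{i,m}+b(n,m)\ge\eta$ or $U_1(m)>\Delta_i-\eta$. Each $m$ occurs at most once. Sum over $m$ and take expectations. ∎

### D.2 Abandonment of the Best Arm

**Proposition 2.** *In each case below there is an event $B$, determined by the rewards of arm 1, with the stated properties as $\ell\to\infty$.*

1. *If $\Delta>0$ is fixed, then $\mathbb P(B)\sim p(\ell,\Delta)$ and $\mathbb P(T_{\tau_\ell,1}=1\mid B)\to1$.*
2. *If $g=1$, $\ell\Delta^2\to\infty$ and $\Delta\le(\log\ell)^{-2}$, then*
$$\mathbb P(B)\ge(1-o(1))\frac{\log(\ell\Delta^2)}{\Delta\sqrt{2\pi\ell}}\qquad\text{and}\qquad\mathbb P(T_{\tau_\ell,1}\le\Delta^{-2}\mid B)\to1.$$

*The convergence is uniform in $k$ and in $\mu_3,\dots,\mu_k$.*

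*Proof.* Fix positive numbers $\eta,\ell_1,D$, put $x=\Delta+\eta$, and condition on the rewards of arm 1. Suppose its walk crosses at an index $\nu$ for which $\zeta(\ell/\nu)-\zeta(\ell_1/\nu)\ge D$.

If $T_{\tau_\ell,1}>\nu$, then some $t>k$ has $I_t=1$, $T_{t,1}=\nu$ and $\nu\le L_t<\ell$. By (2), (3) and the crossing,
$$\mu_2-U_2(L_t)\le\mu_t^*=\mu_1+e_{1,\nu}+b(L_t,\nu)<\mu_2-\eta-\big[b(\ell,\nu)-b(L_t,\nu)\big].$$
If $L_t\ge\ell_1$, this gives $U_2(\ell_1)>\eta$. Otherwise it gives $U_2(\nu)>D/\sqrt\nu$. Since the rewards of arm 2 are independent of $\nu$, Lemma 4 shows that the conditional probability of $T_{\tau_\ell,1}>\nu$ is at most
$$\omega(\ell_1\eta^2)+\omega(D^2). \tag{10}$$

For part 1, take $\eta=1/\log\ell$, $\ell_1=\log^3\ell$ and $D=\zeta(\ell)-\zeta(\ell_1)$. Let $B$ be the event of a crossing at $\nu=1$. Then (10) tends to zero, and Lemma 5 gives $\mathbb P(B)\sim p(\ell,\Delta+\eta)\sim p(\ell,\Delta)$.

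For part 2, take $\eta=\Delta\log^{-1/4}(\ell\Delta^2)$, and let $a=\ell x^2$ and $\Lambda=\log(e+a)$. Then $x\sim\Delta$ and $\Lambda\sim\log(\ell\Delta^2)$, and eventually $x\le2\Lambda^{-2}$. Let $B$ be the event of a central crossing, and let $\nu\le\Delta^{-2}$ be the first one. Lemma 6 gives the bound on $\mathbb P(B)$.

Take $\ell_1=\Lambda/x^2$. Centrality gives $\ell/\nu\ge a$ and $\ell_1/\nu\le\Lambda^5$, so we may use $D=\zeta(a)-\zeta(\Lambda^5)\to\infty$. Finally $\ell_1\eta^2\sim\sqrt\Lambda\to\infty$, so (10) again tends to zero. ∎

### D.3 Growth of the Level

The next two results show that the level reaches $\ell$ within about $\kappa\ell$ periods, and that tied arms make it take that long.

**Proposition 3.** *For every instance and integer $\ell\ge1$, there is a random variable $G_\ell\ge\tau_\ell$, independent of the rewards of arms 1 and 2, with $\mathbb EG_\ell\le C(k+\kappa\ell)$.*

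*Proof.* For $k$ below any fixed constant, take $G_\ell=k\ell+1$. Otherwise choose a constant $a_0$ with $\omega(a_0)\le1/2$, and set
$$d=\lceil\sqrt k\rceil+2,\qquad y=\tfrac14\sqrt{\log k/\ell},\qquad\ell_0=a_0/y^2.$$
Call an arm $j\in\{3,\dots,d\}$ *lucky* if $e_{j,m}+b(\ell_0,m)\ge y$ for all $m\le\ell$.

If the first $\ell$ rewards of arm $j$ were shifted up by $2y$, it would be lucky with probability at least $1-q(\ell_0,y)\ge1/2$. The likelihood ratio of this shift has second moment $e^{4\ell y^2}=k^{1/4}$. By Cauchy–Schwarz, arm $j$ is lucky with probability at least $k^{-1/4}/4$. So the probability that no arm is lucky is at most $\exp(-k^{1/4}/4)$.

Suppose $j$ is lucky, and an arm $i>d$ is measured at a time $k<t<\tau_\ell$ with $m=T_{t,i}\ge\ell_0$. Then $\ell_0\le L_t<\ell$ and $T_{t,j}\le\ell$. By (2),
$$\mu_i+e_{i,m}+b(\ell,m)\ge\mu_t^*\ge\mu_j+y\ge\mu_i+y.$$
Hence $T_{\tau_\ell,i}\le1+\ell_0+K_i(\ell,y)$. Using (4) for the other arms, we may take
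$$G_\ell=1+d\ell+\sum_{i>d}\big(1+\ell_0+K_i(\ell,y)\big)+k\ell\,\mathbf 1\{\text{no arm is lucky}\}.$$
Lemma 3 gives $\ell_0+\mathbb EK_i(\ell,y)\le C\kappa\ell/k$. Since $d\le C\kappa$, the claim follows. ∎

**Proposition 4.** *There is a constant $a_1$ with the following property. Suppose $\mu_2=\dots=\mu_k$, $\ell\ge1$, $y>0$ and $\ell y^2\ge a_1$. Then on an event of probability at least $3/4$, determined by the rewards of arms $2,\dots,k$,*
$$\mu^*_{\tau_\ell}\le\mu_2+y\quad\Longrightarrow\quad\sum_{i\ge2}T_{\tau_\ell,i}\ge c\,k\,y^{-2}\log(\ell y^2).$$

*Proof.* Let $a=\ell y^2$ and $m_*=(g/8)y^{-2}\log a$. As $a\to\infty$, we have $\zeta(\ell/m_*)\sim\sqrt{g\log a}$. So for large $a$, $y\le b(\ell,m)/2$ for all $m\le m_*$.

Call arm $i\ge2$ *regular* if $e_{i,m}>-b(\ell,m)/2$ for all $m\le m_*$. For such an arm, $e_{i,m}+b(\ell,m)>y$ throughout this range. If $\mu^*_{\tau_\ell}\le\mu_2+y$, then (2) forces $T_{\tau_\ell,i}>m_*$.

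Apply (7) on the blocks $[4^{-r-1}m_*,4^{-r}m_*]$. An arm fails to be regular with probability at most
$$C\sum_{r\ge0}(1+z_r^2)e^{-z_r^2/2},\qquad z_r=\tfrac12\zeta(4^r\ell/m_*).$$
For large $a$ we have $z_r^2\ge(g/8)\log(4^r\ell/m_*)$, so this sum tends to zero. Choose $a_1$ so that it is at most $1/8$. By Markov's inequality, with probability at least $3/4$, at least half of the arms $2,\dots,k$ are regular. ∎

## E Proof of Theorem 1 and Corollary 1

**The case $g<2$.** The function $p(\cdot,x)$ is regularly varying with index $-g/2>-1$. By Karamata's theorem [1],
$$\sum_{\ell\le n}p(\ell,x)\sim\frac{2}{2-g}\,n\,p(n,x),$$
and this grows polynomially.

For the upper bound, use Proposition 1 with $\eta=1/\log n$. Lemma 3 gives $\mathbb EK_i(n,\eta)=O(\log^3n)$. Uniformly for $2\le m\le n$, we have $p(m,\Delta_i-\eta)\sim p(m,\Delta_i)$. Lemma 5 therefore gives
$$\mathbb ET_{n+1,i}\le(1+o(1))\frac{2}{2-g}\,n\,p(n,\Delta_i).$$
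Arms with $\Delta_i>\Delta$ are negligible, because $p(n,\Delta_i)=o(p(n,\Delta))$.

For the lower bound, let $2\le\ell\le n-1$. If $T_{\tau_\ell,1}=1$, then by (4) the incumbent at $\tau_\ell$ is another arm with at least $\ell$ samples. So $N_n\ge\ell$ by (5). Proposition 2 gives
$$\mathbb EN_n\ge\sum_{\ell=2}^{n-1}\mathbb P(T_{\tau_\ell,1}=1)\ge(1-o(1))\frac{2}{2-g}\,n\,p(n,\Delta).$$

**The case $g\ge2$.** Now $\sum_mp(m,x)<\infty$ for each $x>0$. For fixed $\eta\in(0,\Delta_i)$, Proposition 1 and Lemmas 3 and 5 give $\limsup_n\mathbb ET_{n+1,i}/\log n\le g/\eta^2$. Let $\eta\uparrow\Delta_i$.

For the lower bound, take $\ell=\lfloor n/k\rfloor$ and $m=T_{\tau_\ell,i}$. By (4), $m\le T_{n+1,i}$. By (2) and (4),
$$b(\ell,m)\le\Delta_i+W(\ell)-e_{i,m}.$$
Almost surely the right side stays bounded, which forces $m\to\infty$. The right side then tends to $\Delta_i$.

Either $m\ge\log^2\ell$, or $\zeta(\ell/m)\sim\sqrt{g\log\ell}$. In both cases $m\ge(g-o(1))\Delta_i^{-2}\log n$. Fatou's lemma completes the proof. ∎

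**Proof of Corollary 1.** Independently of the rewards, TTEI follows EI throughout the first $\ell$ periods with probability at least $\beta^\ell$. Since $\tau_\ell>\ell$, Proposition 2 shows that under TTEI
$$\mathbb P(T_{\ell,1}=1)\ge(1-o(1))\,\beta^\ell p(\ell,\Delta).$$
If $\beta-1/\ell>\epsilon$, this event implies $T^\epsilon_\beta>\ell$. For $\beta=1$, sum over $\ell$. For $\beta\uparrow1$, take $\ell=\lceil1/(1-\beta)\rceil$ and use $\mathbb E T_\beta^\epsilon\ge\ell\,\mathbb P(T_\beta^\epsilon>\ell)$. ∎

## F Proof of Theorem 2

Fix $\epsilon\in(0,1/2)$, and apply Proposition 1 with $\eta=\epsilon\Delta$. By Lemma 6, there is a constant $a_\epsilon$ such that
$$q(m,(1-\epsilon)\Delta)\le\frac{1+\epsilon}{1-\epsilon}\cdot\frac{\log(e+n\Delta^2)}{\Delta\sqrt{2\pi m}}\qquad\text{for }a_\epsilon/\Delta^2\le m\le n.$$
Bound the terms with smaller $m$ by one, and use Lemma 3. This gives
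$$R_n\le\Delta+\Big(\frac{1+\epsilon}{1-\epsilon}\sqrt{\frac{2n}{\pi}}+\frac{C_\epsilon}{\Delta}\Big)\log(e+n\Delta^2). \tag{11}$$
If $\Delta\le1$ and $n\Delta^2\to\infty$, then $1/\Delta=o(\sqrt n)$. Letting $\epsilon\downarrow0$ gives the upper bound in the first claim.

For the lower bound, let $\epsilon n\le\ell\le(1-\epsilon)n$. Since $\Delta^{-2}=o(n)$, (4) and (5) show that $T_{\tau_\ell,1}\le\Delta^{-2}$ implies $N_n\ge\ell$ for large $n$. Proposition 2 gives
$$R_n\ge(1-o(1))\log(n\Delta^2)\sum_{\epsilon n\le\ell\le(1-\epsilon)n}\frac1{\sqrt{2\pi\ell}}.$$
Letting $\epsilon\downarrow0$ proves the first claim.

The choice $\Delta=(\log n)^{-2}$ gives the lower bound on $R^*_{n,2}$. For the upper bound, use (11) when $n\Delta^2\ge\log n$. Otherwise $R_n\le n\Delta\le\sqrt{n\log n}$. ∎

## G Proof of Theorem 3

### G.1 Upper Bounds

We first replace the level by its running maximum $H_t=\max_{k<s\le t}L_s$. By (4),
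$$H_t\ge\lfloor(t-1)/k\rfloor\ge t/(2k).$$
Let $s$ attain this maximum. The incumbent at time $s$ has at least $H_t$ samples, so its sample mean moves by at most $2W(H_t)$ afterwards. Applying (3) at time $s$ gives
$$\mu_t^*\ge\mu_s^*-2W(H_t)\ge\mu_j-U_j(H_t)-2W(H_t)\qquad\text{for all }j.$$
Combine this with the equality in (2). With $m=T_{t,I_t}$, we obtain
$$\Delta_{I_t}\le r_t+\min_j\{\Delta_j+U_j(H_t)\},\qquad r_t=\big(e_{I_t,m}+b(n,m)\big)^++2W(H_t). \tag{12}$$

Each pair $(I_t,m)$ occurs at most once. Taking $y=\sqrt{k\log k/n}$, we get
$$\mathbb E\sum_{k<t\le n}r_t\le ny+k\int_y^\infty\mathbb EK_1(n,x)\,dx+C\sum_{t\le n}\sqrt{\frac{k\log k}{t}}\le C\sqrt{kn\log k}. \tag{13}$$
Here Lemma 3 bounds the integral by $C\log(e+ny^2)/y$. The first $k$ periods cost at most $k\le\sqrt{kn}$.

**The case $g>1$.** By Lemma 4,
$$\mathbb EU_1(\ell)\le\int_0^\infty\min\{1,\omega(\ell x^2)\}\,dx\le C/\sqrt\ell.$$
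Take $j=1$ in (12) and use $H_t\ge t/(2k)$. This adds at most $C\sqrt{kn}$ to (13).

**The case $g=1$.** The same integral now diverges, so we use two arms. Define the nonincreasing function
$$V(\ell)=\Delta\,\mathbf 1\{U_1(\ell)>\Delta/2\}+\min\{U_1(\ell),U_2(\ell),1\}.$$
If $\Delta_{I_t}>2r_t$, then $\Delta\le\Delta_{I_t}\le1$, and (12) gives
$$\Delta/2\le\Delta_{I_t}/2<\min\{U_1(H_t),\ \Delta+U_2(H_t),\ 1\}\le V(H_t).$$
So in every period $t>k$, we have $\Delta_{I_t}\le2r_t+2V(H_t)$.

By Lemma 6, $q(\ell,x)\le\delta_\ell/x$ for $x\le1$, where $\delta_\ell=C\log(e+\ell)/\sqrt\ell$. Since $U_1$ and $U_2$ are independent,
$$\mathbb EV(\ell)\le2\delta_\ell+\int_0^\infty\min\{1,\delta_\ell^2/x^2\}\,dx=4\delta_\ell.$$

At most $\min\{n,G_{2^{j+1}}\}$ periods $t\le n$ have $2^j\le H_t<2^{j+1}$. By Proposition 3, this bound is independent of $V$. Therefore
$$\mathbb E\sum_{k<t\le n}V(H_t)\le C\sum_{j\ge0}\frac{j+1}{2^{j/2}}\min\{n,\ k+\kappa2^j\}\le C\big(k+\sqrt{\kappa n}\,\log n\big).$$
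Finally, $\sqrt{kn\log k}\le C\sqrt{\kappa n}\log n$ for $n\ge k$, so (13) is absorbed.

### G.2 Lower Bounds

In both cases we take $\mu=(\Delta,0,\dots,0)$.

**The case $g=1$.** Since $R^*_{n,k}\ge1$ and $k^2\le n$, it suffices to treat $n$ above a universal constant. Set
$$\Delta=(\log n)^{-2},\qquad\ell=n/\kappa\in[\sqrt n,n],\qquad y=C_1\sqrt{\log k/\ell}.$$
Using (6), choose the constant $C_1$ so large that $\ell y^2\ge\max\{a_1,1+\log k\}$ and
$$\mathbb P\Big(\max_{i\ge2}\sup_{m\ge\ell}e_{i,m}\le y\Big)\ge3/4.$$
Let $B'$ be the intersection of this event with the event of Proposition 4. It has probability at least $1/2$ and is independent of the rewards of arm 1.

By part 2 of Proposition 2, for large $n$,
$$\mathbb P\big(B'\cap\{T_{\tau_\ell,1}\le\Delta^{-2}\}\big)\ge\tfrac14\mathbb P(B)\ge\frac{c\log n}{\Delta\sqrt\ell}.$$
On this event, the incumbent at $\tau_\ell$ has at least $\ell>\Delta^{-2}$ samples, so it is not arm 1. Hence $\mu^*_{\tau_\ell}\le\mu_2+y$.

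Proposition 4 now gives $\sum_{i\ge2}T_{\tau_\ell,i}\ge c\kappa\ell=cn$, and (5) gives $N_n\ge cn$. Thus
$$R_n\ge cn\log n/\sqrt\ell=c\sqrt{\kappa n}\,\log n.$$

**The case $g>1$.** Set $\Delta=\sqrt{k\log k/n}\le1$, $\ell=n/4$ and $y=C_2\Delta$. Choose the constant $C_2$ so large that $\ell y^2\ge\max\{a_1,k\}$ and $\mathbb P(W(\ell)\le y-\Delta)\ge3/4$. On the latter event, (4) gives $\mu^*_{\tau_\ell}\le\mu_2+y$.

By Proposition 4, with probability at least $1/2$,
$$\sum_{i\ge2}T_{\tau_\ell,i}\ge ck\Delta^{-2}\log k=cn.$$
Also $T_{\tau_\ell,1}\le\lceil n/4\rceil\le n/2$. By (5), $R_n\ge cn\Delta=c\sqrt{kn\log k}$. ∎

## H Proof of Theorem 4

Constants may now depend on the prior and the instance. Let $P=\Sigma^{-1}$ and $D_t=\operatorname{diag}(T_{t,i})$, and let $\bar X_t$ be the vector of sample means. The posterior mean $\hat\theta_t$ minimizes
$$\|\theta-\theta^0\|_P^2+\|\theta-\bar X_t\|_{D_t}^2, \tag{14}$$
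and the posterior covariance is $(P+D_t)^{-1}$. Its diagonal entries satisfy
$$(T_{t,i}+P_{ii})^{-1}\le\sigma_{t,i}^2\le T_{t,i}^{-1}.$$
Write $\mu_t^*=\max_i\hat\theta_{t,i}$ and $z_{t,i}=(\mu_t^*-\hat\theta_{t,i})/\sigma_{t,i}$. Comparing the chosen arm with the incumbent gives, for $k<t\le n$,
$$c/\sqrt n\le v_{t,I_t^*}\le v_{t,I_t}\le\sigma_{t,I_t}e^{-z_{t,I_t}^2/2}. \tag{15}$$

**Upper bound.** Let
$$\xi^2=\|\mu-\theta^0\|_P^2+\sum_i\max_{m\le n}me_{i,m}^2.$$
Evaluating (14) at $\theta=\mu$ shows that $\|\mu-\hat\theta_t\|_{P+D_t}\le\xi$. Hence $|\mu_i-\hat\theta_{t,i}|\le\xi\sigma_{t,i}$ for every $i$.

In particular $\Pi_t(\theta_1\ge\mu_1)\ge\Phi(-\xi)$, so
$$(\mu_1-\mu_t^*)\,\Phi(-\xi)\le v_{t,1}\le v_{t,I_t}\le\sigma_{t,I_t}.$$
By (15), $z_{t,I_t}\le C\sqrt{\log n}$. Combining these bounds gives
$$\Delta_{I_t}\le\sigma_{t,I_t}\big(\Phi(-\xi)^{-1}+C\sqrt{\log n}+\xi\big).$$
Since $\sum_{k<t\le n}\sigma_{t,I_t}\le2\sqrt{kn}$, it follows that
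$$\sum_{t\le n}\Delta_{I_t}\le C\min\big\{n,\ \sqrt{n\log n}\,(1+\xi)e^{\xi^2/2}\big\}.$$

Apply (7) on $O(\log n)$ blocks for each arm, and use independence across arms. This gives $\mathbb Ee^{s\xi^2/2}\le C_s(\log n)^k$ for every $s\in(0,1)$. The inequality $\min\{u,w\}\le u^{1-s}w^s$ then gives $R_n\le n^{1-s/2+o(1)}$. Let $s\uparrow1$.

**Lower bound.** Choose $y_0$ so that, with probability at least $1/2$, all sample means of arms $2,\dots,k$ stay in $[-y_0,y_0]$ forever. Fix $y>y_0+3+|\mu_1|$ and put
$$m=\big\lceil(y-y_0-3)^{-2}\log n\big\rceil.$$
Intersect the preceding event with $\{\mu_1+e_{1,m}\in[-y-1,-y]\}$. The intersection has probability
$$n^{-\alpha(y)-o(1)},\qquad\alpha(y)=\frac{(y+\mu_1)^2}{2(y-y_0-3)^2}.$$
We claim that on this event, for large $n$, arm 1 is measured at most $m$ times in the first $n$ periods.

Suppose instead that $I_t=1$ and $T_{t,1}=m$ for some $k<t\le n$. Allow constants to depend on $y$. The vector $\bar X_t$ is bounded, and hence so is
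$$\hat\theta_t=\bar X_t+(P+D_t)^{-1}P(\theta^0-\bar X_t).$$
The identity $D_t(\hat\theta_t-\bar X_t)=P(\theta^0-\hat\theta_t)$ then gives $|\hat\theta_{t,i}-\bar X_{t,i}|\le C_3/T_{t,i}$ for a constant $C_3$.

If $T_{t,2}\le C_3$, then $v_{t,2}$ is bounded below by a positive constant, while $v_{t,1}\le m^{-1/2}$. For large $n$ this contradicts $I_t=1$. So both $T_{t,2}$ and $m$ exceed $C_3$, and therefore $\mu_t^*-\hat\theta_{t,1}\ge y-y_0-2$. But then
$$v_{t,1}\le e^{-m(y-y_0-2)^2/2}=o(n^{-1/2}),$$
which contradicts (15). This proves the claim.

It follows that $R_n\ge n^{1-\alpha(y)-o(1)}$. Since $\alpha(y)\to1/2$ as $y\to\infty$, the proof is complete. ∎
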